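\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{{\bf x}}
\newcommand{\xh}{\widehat{\bf x}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\T}{\text{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{{\bf 1}}
\begin{document}
\title{The Exact Trade-off Between Runtime and Reconstruction Quality in Linear and 1-Bit Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many entries of a dense Gaussian measurement matrix a compressed sensing (CS) decoder must read in order to reach a given normalized square error $D$. The signal has length $N$ and about $K=o(N)$ nonzero coefficients drawn from a known distribution, and there are $M\gg K\log(N/K)$ noisy measurements. Let $\lambda=\log(M/K)$. For unquantized measurements the answer is $(1+o(1))F(D)NK/\lambda$, where $F$ comes from a scalar optimal stopping problem. For binary signals, $F(D)=1-D+\log(1/D)/\text{SNR}$. For 1-bit measurements the trade-off collapses to a sharp threshold of the larger order $NK\log\lambda/\lambda$, whose constant we find. Below the threshold no decoder improves on the all-zero estimate, and above it the error can be made arbitrarily small. Both results are cases of a characterization that covers sensors with any saturation level. The lower bounds hold for all adaptive decoders and use no complexity assumption. They are attained by a two-part algorithm that spends almost all of its time identifying zeros, at one addition per entry read.
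\end{abstract}

\section{Introduction}
Compressed sensing (CS)~\cite{Donoho,CRT} estimates a vector $\x\in\mathbb{R}^N$ with about $K\ll N$ nonzeros from $M$ noisy measurements, acquired through a matrix $\Phi$. For Gaussian matrices, the best quality that a given number of measurements allows is well understood~\cite{ReevesPfister,RXZ}. We ask for the best quality that a given amount of work allows.

{\bf Prior art:} Ma, Baron, and Needell~\cite{MBN} made this trade-off the subject of their two-part framework, which grew out of Sudocodes~\cite{Sudocodes}. Their Part~1 discards coefficients that look like zeros. Their Part~2 runs approximate message passing (AMP)~\cite{DMM} on the remaining columns of a dense matrix, or binary iterative hard thresholding (BIHT)~\cite{BIHT} in 1-bit CS~\cite{BB}. They plot quality against a fitted runtime model, in which the leading term for Part~2 counts the dense entries used. They also introduce a quantizer that records whether the magnitude of a measurement exceeds a threshold. Their curve describes one family of algorithms, and leaves open what other algorithms could do.

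Specially designed sparse matrices can be decoded in time nearly linear in $K$~\cite{GLPS,NakosSong}. For dense matrices, standard decoders read all $MN$ entries, including those designed for sublinear sparsity~\cite{Takeuchi}. Fine-grained hardness results for sparse regression concern worst-case matrices and rest on conjectures~\cite{GV}. The closest work charges for each entry observed. It includes regression with limited attribute observation~\cite{CSS,HK} and online orthogonal matching pursuit~\cite{OOMP}, which eliminates columns adaptively. These papers give bounds up to constant or logarithmic factors. We know of no earlier work that finds the exact number of reads as a function of quality, or its dependence on quantization.

Our algorithm borrows several ideas. Discarding zeros by sequential tests goes back to Wald~\cite{Wald}, and underlies distilled sensing~\cite{HCN} and sequential thresholding~\cite{MN}. Examining only samples with extreme responses is known as selective genotyping~\cite{LB}. Cancelling detected coefficients in stages is standard~\cite{StOMP}, as is correlating with signs~\cite{PV}. The proofs use a lattice argument in the style of Topkis~\cite{Topkis} and a relative entropy argument in the style of Marton~\cite{Marton}.

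{\bf Contributions:} Let $\lambda=\log(M/K)$, and let the signal to noise ratio (SNR) be $1/\sigma^2$. We find the number of reads $Q^*$ needed for normalized square error $D$, up to a factor $1+o(1)$. The result covers every amplitude distribution with a finite fourth moment and every saturation level of the sensor. For binary signals it gives
\begin{align*}
\text{unquantized:}\quad Q^*&=\Big(1-D+\sigma^2\log\frac1D\Big)\frac{NK}{\lambda},\\
\text{1-bit:}\quad Q^*&=(1+\sigma^2)^2\,\frac{NK\log\lambda}{\lambda}\qquad\text{for every }D\in(0,1).
\end{align*}
Thus unquantized CS has a smooth trade-off (Theorem~1). In contrast, 1-bit CS has an all-or-nothing transition in runtime, at a cost that is larger by an unbounded factor (Theorem~2). The cause is limited dynamic range. Finer quantization within a fixed range saves nothing, whereas the magnitude bit of~\cite{MBN} with a suitably growing threshold does help.

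The converse rests on two inequalities. The first bounds the signal energy that a decoder can locate by the information it has collected. The second bounds the information in its next read by the energy it has located. Together they give a differential inequality, which our algorithm meets with equality.

{\bf Organization:} Section~\ref{sec.two} sets up the model and the algorithm. Section~\ref{sec.analysis} analyzes the algorithm, bounds all other decoders, and derives the trade-off. Section~\ref{sec.1bit} treats 1-bit CS, and Section~\ref{sec.conc} concludes. The appendices prove the lemmas.

\section{Two-Part Reconstruction with a Read Budget}
\label{sec.two}
\subsection{Problem setting}
The coefficients $x_j$ are i.i.d. with law $(1-s)\delta_0+sP$, and $K=sN$. The amplitude law $P$ is fixed, has no atom at $0$, and has second moment $1$ and a finite fourth moment. The entries of $\Phi\in\mathbb{R}^{M\times N}$ are i.i.d. $\mathcal{N}(0,1)$, and
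\[
{\bf u}=\Phi\x/\sqrt K+{\bf z},\qquad {\bf z}\sim\mathcal{N}(0,\sigma^2I),
\]
where $\sigma>0$ is fixed and $\x,\Phi,{\bf z}$ are independent. The sensor saturates at a level $\Theta\in[0,\infty]$, which may depend on $N$. It reports $y_i=u_i$ if $|u_i|\le\Theta$, and $y_i=\text{sign}(u_i)\cdot\infty$ otherwise. Unquantized CS is the case $\Theta=\infty$, and 1-bit CS is the case $\Theta=0$.

We let $N\to\infty$ with\footnote{Any fixed exponent below $2$ can replace $3/2$.}
\[
s\to0,\qquad \frac{M}{K\log(1/s)}\to\infty,\qquad M\le\min\{N,K^{3/2}\}.
\]
Logarithms are natural. We often use the consequences
\[
\lambda=\log(M/K)\to\infty,\qquad \lambda\le\log K,\qquad s\le e^{-\lambda}.
\]

A {\em decoder} knows ${\bf y}$ and the parameters, and may use private randomness. It reads entries of $\Phi$ one at a time, choosing each from its {\em view}, which is everything it has seen so far. It has no other access to $\Phi$, and its computation is unrestricted.

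{\bf Definition:} A sequence $Q^*$ is the {\em read complexity at distortion $D$} if the following hold for every $\delta\in(0,1)$.
\begin{itemize}
\item[({\em i})] Every decoder with at most $(1-\delta)Q^*$ reads has $\PP(\|\xh-\x\|^2\le DK)\to0$.
\item[({\em ii})] Some decoder with at most $(1+\delta)Q^*$ reads has $\PP(\|\xh-\x\|^2\le DK)\to1$.
\end{itemize}
The number of reads is a lower bound on runtime. The decoders we construct perform one addition per read and $o(Q^*)$ further arithmetic operations.

Write $v_0=1+\sigma^2$ and $V=\sigma^2+\|\x\|^2/K$. We call $\x$ {\em typical} if $|V-v_0|\le K^{-1/4}$ and $\|\x\|_0\le2K$. By Chebyshev's inequality this holds with high probability (w.h.p.), that is, with probability tending to $1$. The vector $\x_S$ equals $\x$ on $S$ and zero elsewhere. Constants $C$ depend only on fixed parameters, and $O_P$ denotes a bound in probability.

\subsection{Zero identification for one coefficient}
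Under $\PP_a$, let $W$ be a Brownian motion with drift $a$. A {\em test} is a stopping time $\tau$ with $\E_0\tau<\infty$, which may use an independent uniform variable $U$. Stopping means declaring that $a=0$. The {\em cost} and {\em yield} of a test are
\[
c(\tau)=\E_0\tau,\qquad Y(\tau)=\int a^2\,\PP_a(\tau=\infty)\,P(\text{d}a).
\]
The law $P$ enters our results only through
\[
\Psi(c)=\sup\{Y(\tau):c(\tau)\le c\}\qquad\text{and}\qquad\kappa=\Psi'(0+).
\]

The {\em clean-up test} with parameter $h$ observes successive increments of $W$ of lengths $h\ell^2$, $\ell=1,2,\dots$. It stops at the first increment whose magnitude is below its standard deviation. Let $Z\sim\mathcal{N}(0,1)$. Since $\PP(|Z|\ge1)<1/e$, a zero survives $\ell$ steps with probability at most $e^{-\ell}$. Moreover, $\sup_b b^2\PP(|b+Z|<1)<\infty$. Summing over $\ell$ shows that this test satisfies
\begin{equation}
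c(\tau)\le Ch,\qquad a^2\,\PP_a(\tau<\infty)\le C/h\quad\text{for all }a.\label{eq.clean}
\end{equation}

{\bf Lemma~1:} The function $\Psi$ is concave and strictly increasing, with $\Psi(0)=0$, $\Psi(\infty)=1$, and $0<\kappa<\infty$. Moreover,
\begin{equation}
\Psi(c)\le\int a^2\big(1-e^{-a^2c/2}\big)P(\text{d}a).\label{eq.jensen}
\end{equation}

The algorithm needs tests that are simple and can be resumed. A {\em schedule} is a finite sequence of tests $0=\tau_0\le\tau_1\le\dots\le\tau_n$ with common parameters $\Delta,I,h$. Each test may stop at the times $0,\Delta,\dots,I\Delta$, and otherwise continues with the clean-up test. Its decision at time $i\Delta$ depends only on which cell of a finite rectangular grid contains $U$ and the first $i$ increments. We write $c_k=c(\tau_k)$ and $Y_k=Y(\tau_k)$.

{\bf Lemma~2:} For all $\bar c,\epsilon>0$ there is a schedule with $|c_n-\bar c|\le\epsilon$, $c_k-c_{k-1}\le\epsilon$, and $Y_k\ge\Psi(c_k)-\epsilon$ for all $k$.

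Both lemmas are proved in Appendix~A. The idea behind Lemma~2 is that sorting nearly optimal tests keeps them nearly optimal.

\subsection{The two-part algorithm}
Part~1 runs a test on each column and collects the survivors in a set $\T$. Part~2 estimates the coefficients in $\T$. The parts alternate, because the current estimate tells Part~1 which rows are worth reading.

{\bf Part~2:} Reserve $M_2=\lfloor\min\{M/2,K\log^2(1/s)\}\rfloor$ rows, and put $\varsigma^2=\pi v_0K/(2M_2)$. Let $\widetilde x_j$ be the result of soft thresholding
\begin{equation}
\frac{\sqrt{\pi v_0K/2}}{M_2}\sum_{i\text{ reserved}}\text{sign}(u_i)\Phi_{ij}\label{eq.corr}
\end{equation}
at level $\varsigma\sqrt{2\log(1/s)}$. The decoder computes $\widetilde x_j$ only when $j$ enters $\T$. Its current estimate is $\xh=\widetilde\x_\T$, and we write $\qh=\|\xh\|^2/K$.

{\bf Part~1:} For $\alpha,\theta\in[0,1]$ and $0\le q<v_0$, define
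\[
\Gamma(\alpha,q)=\frac1{v_0}\bigg(\alpha+\sqrt{\frac{(1-\alpha^2)q}{v_0-q}}\bigg)^2,\qquad
\Gamma_\theta(q)=\max_{0\le\alpha\le\theta}\Gamma(\alpha,q).
\]
The maximum is attained at $\alpha=\min\{\theta,\sqrt{1-q/v_0}\}$. The function $\Gamma_\theta$ is nondecreasing, and
\[
\Gamma_1(q)=\frac1{v_0-q},\qquad \Gamma_0(q)=\frac{q}{v_0(v_0-q)}.
\]

Fix a small $\epsilon>0$ and put $\lambda'=(1-\epsilon)\lambda$. A {\em round} of length $d$ takes a pool of $\lfloor Ke^{(1-\epsilon/2)\lambda}\rfloor$ unused rows and screens it by one of two rules. Each rule has a {\em gain} $\gamma$.
\begin{itemize}
\item {\em Rule A with parameter $\alpha$.} Compute the prediction $\omega_i=(\Phi\xh)_i/\|\xh\|$. Row $i$ qualifies if $u_i>\mu$ and $|\omega_i-\omega^*|\le1$, where
\[
\mu=\alpha\sqrt{2\lambda'v_0},\qquad
\omega^*=\sqrt{2\lambda'/v_0}\,\Big(\alpha\sqrt{\qh}-\sqrt{(1-\alpha^2)(v_0-\qh)}\Big).
\]
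If $\xh=0$, the condition on $\omega_i$ is dropped. The gain is $\gamma=2\lambda'\Gamma(\alpha,\qh)$. The decoder can apply this rule whenever $\mu\le\Theta$.
\item {\em Rule B.} Row $i$ qualifies if $u_i>\Theta$. The gain is $\gamma=(\E[u\mid u>\Theta]/v_0)^2$ with $u\sim\mathcal{N}(0,v_0)$, which is of order $1+\Theta^2$.
\end{itemize}
The round selects the first $n_d=\lceil dK/\gamma\rceil$ qualifying rows. For each column $j$ whose test asks for an increment of length $d$, it computes
\[
G_j=n_d^{-1/2}\sum_{i\text{ selected}}\Phi_{ij}
\]
and gives $\sqrt d\,G_j$ to the test as that increment.

Rounds are grouped into {\em stages}, as in Algorithm~\ref{alg}. Each column has its own copy of $U$. Our decoders use $O(\log\lambda)$ stages and at most two fixed schedules, and apply each schedule to a column at most once. Each stage acts on a prescribed set $J$ with $|J|\ge N/\lambda^2$. A decoder outputs zero if it exhausts a pool or its read budget, or if $\qh\ge v_0$.

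\begin{algorithm}[t]
\caption{One stage (initially $\T=\emptyset$ and $\xh=0$)}
\label{alg}
{\bf Inputs:} columns $J$, test $\tau_k$ of a schedule, screening rule\\
{\bf Part~1: Identify zeros}
\begin{algorithmic}
\State Run $\tau_k$ on each $j\in J\setminus\T$, resuming where $\tau_{k-1}$ stopped:
\State \quad perform $I$ rounds of length $\Delta$;
\State \quad perform clean-up rounds of lengths $h\ell^2$, $\ell=1,\dots,\lceil2\lambda\rceil$.
\State Add to $\T$ the columns whose tests have not stopped.
\end{algorithmic}
{\bf Part~2: Estimate the survivors}
\begin{algorithmic}
\State Set $\widehat x_j=\widetilde x_j$ for each new $j\in\T$.
\end{algorithmic}
{\bf Outputs:} $\T$, $\xh$
\end{algorithm}

\section{Analysis of Runtime and Reconstruction Quality}
\label{sec.analysis}
\subsection{Analysis of Parts~1 and~2}
{\bf Accuracy of Part~2:} We need an error bound that remains useful when only a small fraction of the columns has been processed.

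{\bf Lemma~3:} There is a sequence $\eta_N\to0$ such that w.h.p. $\sum_{j\le n}(\widetilde x_j-x_j)^2\le\eta_Nsn$ for all $n\le N$.

{\bf Decoupling in Part~1:} Call a stage {\em regular} if it uses Rule~B with $\Theta=o(\sqrt\lambda)$, or if it uses Rule~A with
\[
\gamma\to\infty\qquad\text{and}\qquad\|\xh-\x_\T\|^2=o\big(K\min\{1,\gamma/\lambda\}\big).
\]
Here and in the next two lemmas, limits hold at deterministic rates that are common to all stages.

{\bf Lemma~4:} Consider a round of a regular stage, and condition on a typical $\x$ and on the past. Except with probability $O(K^{-1/2})$, the pool has enough qualifying rows, and
\[
G_j=(1+o(1))\sqrt d\,x_j+Z_j\qquad\text{for all }j\notin\T.
\]
The $Z_j$ are i.i.d. $\mathcal{N}(0,1)$ and independent of $\x$ and the past.

{\bf Lemma~5:} W.h.p. the following holds for as long as all stages are regular. A stage that runs $\tau_k$ on $J$ uses at most
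\[
(c_k-c_{k-1}+o(1))\,|J|K/\gamma
\]
reads for the statistics $G_j$ of zero coefficients, and ends with $\|\x_{\T\cap J}\|^2\ge(Y_k-o(1))s|J|$. All other reads and operations of the decoder total $o(NK/\lambda)$.

Appendix~B proves Lemmas~3--5. They show that one read buys $\gamma/K$ units of time in the scalar problem.

\subsection{Analysis of arbitrary decoders}
Consider any decoder with $Q$ reads, where $NK/\lambda^2\le Q\le NK$. We may assume that it reads exactly $Q$ distinct entries. Let $i_t$ be the row of read $t$, and define the {\em effort}
\[
\cE_t=\frac1{NK}\sum_{k=1}^t\frac{z_{i_k}^2}{\sigma^4}.
\]
Although the decoder cannot observe its effort, this quantity plays the role of the cost of a test. Put $n_0=\lfloor N\lambda^{-5}\rfloor$.

{\bf Lemma~6 (columns):} Fix $\beta_0,\beta_1\ge0$ with $\Psi(c)\le\beta_0+\beta_1c$ for all $c$. The following holds for large $N$, uniformly over decoders and $0\le t\le Q$. If $S$ is a set of at most $n_0$ columns that is determined by the view after $t$ reads, then
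\[
\PP\big(\|\x_S\|^2/K>\beta_0+\beta_1\cE_t+2/\lambda\big)\le1/\lambda.
\]

The proof, in Appendix~C, compares each nonzero column with a zero column by a change of measure. On a zero column, the whole decoder acts as a scalar test.

Let $S_t$ be the set of columns read in row $i_t$ before read $t$, keeping only the first $n_0$ if there are more. Define
\[
q_t=\|\x_{S_t}\|^2/K,\qquad\theta_N=\min\big\{1,\Theta/\sqrt{2\lambda v_0}\big\}.
\]

{\bf Lemma~7 (rows):} For each $\epsilon>0$ there are $R_t\ge0$ with $\sum_{t\le Q}R_t=O_P(Q\log\lambda)$ such that, for typical $\x$ and all $t\le Q$,
\[
z_{i_t}^2/\sigma^4\le2(1+\epsilon)\lambda\,\Gamma_{\theta_N}(q_t\wedge1)+R_t.
\]

The proof, in Appendix~D, represents each row by a Brownian path. A decoder can locate a large $|z_i|$ only through a large gap between $y_i$ and the terms that it has already read.

{\bf Combining the bounds:} Let $\Psi_+$ be the minimum of finitely many lines as in Lemma~6. The set $S_t$ is determined by the view after $t-1$ reads. Hence the expected number of $t$ with $q_t>\Psi_+(\cE_{t-1})+2/\lambda$ is $O(Q/\lambda)$. For each such $t$, the main term in Lemma~7 is $O(\lambda)$. Therefore, for typical $\x$ and all $t\le Q$,
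\begin{equation}
\cE_t\le R+\frac{2(1+\epsilon)\lambda}{NK}\sum_{k<t}\Gamma_{\theta_N}\Big(\big(\Psi_+(\cE_k)+2/\lambda\big)\wedge1\Big),
\qquad R=O_P\Big(\frac{Q\log\lambda}{NK}\Big).\label{eq.key}
\end{equation}

Next let $S$ index the $n_0$ largest magnitudes in the output $\xh$. Outside $S$ we have $|\widehat x_j|\le\|\xh\|/\sqrt{n_0}$. For typical $\x$, this gives
\[
\|\x_{S^c}\|\le\|\xh-\x\|+\sqrt{2K/n_0}\,\|\xh\|,
\]
and $K/n_0\to0$. By Lemma~6, w.h.p.
\begin{equation}
\|\xh-\x\|^2\le DK\quad\Longrightarrow\quad\Psi_+(\cE_Q)\ge1-D-o(1).\label{eq.success}
\end{equation}

\subsection{The optimal trade-off}
{\bf Theorem~1:} Suppose that $\theta_N\to\theta>0$. For every $D\in(0,1)$, the read complexity is
\[
Q^*=F_\theta(D)\frac{NK}{\lambda},\qquad
F_\theta(D)=\frac12\int_0^{\Psi^{-1}(1-D)}\frac{\text{d}c}{\Gamma_\theta(\Psi(c))}.
\]
For unquantized measurements, $\theta=1$ and the integrand is $1+\sigma^2-\Psi(c)$.

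{\em Proof of (i):} Let $Q=\lfloor(1-\delta)Q^*\rfloor$, so that $R\to0$ in probability. Since $\Psi$ is concave and bounded, we can choose $\Psi_+\le\Psi+\epsilon$. Put
\[
g(c)=\Gamma_{\theta_N}\big((\Psi(c)+2\epsilon)\wedge1\big).
\]
This function is nondecreasing. By induction in (\ref{eq.key}), $\cE_t$ is at most the solution at time $t$ of $\dot c=2(1+\epsilon)\lambda g(c)/(NK)$ started from $R$. Combining this with (\ref{eq.success}), w.h.p. success requires
\[
\int_R^{\Psi^{-1}(1-D-2\epsilon)}\frac{\text{d}c}{g(c)}\le2(1+\epsilon)(1-\delta)F_\theta(D).
\]
As $N\to\infty$ and then $\epsilon\to0$, the left side tends to $2F_\theta(D)$. For small $\epsilon$ the inequality therefore fails w.h.p.

{\em Proof of (ii):} Take $\bar c$ slightly above $\Psi^{-1}(1-D)$, and a schedule from Lemma~2. Stage $k$ runs $\tau_k$ on all columns. It uses Rule~A with the $\alpha\le\theta$ that maximizes $\Gamma(\alpha,\qh)$. Then $\mu\le\Theta$ for large $N$, and $\gamma\ge2\lambda'\theta^2/v_0$. By Lemma~3, w.h.p. all stages are regular.

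By Lemmas~3 and~5, stage $k$ starts with $\qh\ge Y_{k-1}-o(1)$. The total number of reads is therefore at most
\[
\frac{NK}{2\lambda'}\bigg(\sum_{k=1}^n\frac{c_k-c_{k-1}}{\Gamma_\theta(Y_{k-1})}+o(1)\bigg).
\]
As $\epsilon\to0$, the sum tends to $\int_0^{\bar c}\text{d}c/\Gamma_\theta(\Psi(c))$. The final square error is $\|\x_{\T^c}\|^2+o(K)\le(1-Y_n+o(1))K$, which is below $DK$ for small $\epsilon$. \hfill$\blacksquare$

{\bf Binary signals:} Let $P=\delta_1$. The test that stops when $W_t-t/2$ reaches $-c/2$ has cost $c$ and yield $1-e^{-c/2}$. By (\ref{eq.jensen}) it is optimal. Hence $\kappa=1/2$ and $F_1(D)=1-D+\sigma^2\log(1/D)$.

{\bf Sparse Gaussian signals:} Let $P=\mathcal{N}(0,1)$, as in~\cite{MBN}. Then (\ref{eq.jensen}) gives $1-\Psi(c)\ge(1+c)^{-3/2}$. Since $P$ has a bounded density, step $\ell$ of the clean-up test loses at most $C(h\ell^2)^{-3/2}$ in yield. Thus $1-\Psi(c)$ is of order $c^{-3/2}$, and $F_\theta(D)$ is of order $D^{-2/3}$ as $D\to0$. At high quality, the optimal signal to distortion ratio therefore grows at a rate of 15~dB per decade of runtime.

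\section{Application to 1-Bit Compressed Sensing}
\label{sec.1bit}
\subsection{A sharp runtime threshold}
At $\theta=0$, the integral in Theorem~1 diverges at the origin. A sign is especially informative only when it contradicts a confident prediction, and at first the decoder cannot predict anything. The start of the reconstruction then dominates the runtime.

{\bf Theorem~2:} Suppose that $\theta_N\to0$, and put $L=\lambda/(1+\Theta^2)$. For every $D\in(0,1)$, the read complexity is
\[
Q^*=\frac{(1+\sigma^2)^2}{2\kappa}\cdot\frac{NK\log L}{\lambda}.
\]
It is attained by a decoder that uses only $\text{sign}(u_i)$ and the magnitude bit $\one\{|u_i|>\Theta\}$. For 1-bit CS, $L=\lambda$.

{\em Proof of (i):} Note that $L\to\infty$ and $L\le\lambda$, so $\log\lambda/\lambda\le\log L/L$ for large $N$. Let $Q=\lfloor(1-\delta)Q^*\rfloor$ and $\Psi_+(c)=\kappa c$. In (\ref{eq.key}) we then have $R=O_P(\log^2L/L)$.

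Choose $\epsilon$ with $(1+\epsilon)^2(1-\delta)<1$. Since $\theta_N^2+1/\lambda=O(1/L)$, there is a constant $c_*>0$ such that, for large $N$,
\[
\Gamma_{\theta_N}(\kappa c+2/\lambda)\le(1+\epsilon)\frac{\kappa c}{v_0^2}+\frac CL\qquad\text{for }0\le c\le c_*.
\]
Up to and including the first $t$ with $\cE_t>c_*$, it follows that
\[
\cE_t\le R'+\frac{2(1+\epsilon)^2\kappa\lambda}{v_0^2NK}\sum_{k<t}\cE_k,\qquad R'=O_P\Big(\frac{\log^2L}{L}\Big).
\]
The discrete Gronwall inequality gives $\cE_t\le R'L^{(1+\epsilon)^2(1-\delta)}$, which tends to $0$ in probability. Hence w.h.p. the effort never exceeds $c_*$, and $\cE_Q\to0$ in probability. Now apply (\ref{eq.success}).

{\em Proof of (ii):} Apply Lemma~2 with a small $\bar c$ and a much smaller tolerance, and keep only the last test. This gives a one-test schedule with cost $c$ and yield $Y\ge(1-\epsilon)\kappa c>0$. Define
\[
N_b=\big\lceil(1+\epsilon)^bN\sqrt{\log L}/L\big\rceil,\qquad b=0,1,\dots,
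\]
for as long as $N_b\le N$.

Stage $0$ runs the test on the first $N_0$ columns with Rule~B. By Lemma~5, the number of reads it uses is
\[
O\big(N_0K/(1+\Theta^2)\big)=O\big(NK\sqrt{\log L}/\lambda\big)=o(Q^*).
\]

Stage $b\ge1$ runs the test on columns $N_{b-1}+1,\dots,N_b$. It uses Rule~A with $\alpha=0$, which needs only signs. Put $f=N_{b-1}/N$, and suppose that the earlier stages were regular. Lemmas~3 and~5 give $\|\xh-\x_\T\|^2\le\eta_NfK$ and $\qh\ge(Y-o(1))f$. Consequently,
\[
\gamma\ge2\lambda'(Y-o(1))f/v_0^2.
\]
Since $\lambda f\ge\sqrt{\log L}$, stage $b$ is regular too. It has $(\epsilon+o(1))fN$ columns, so it uses at most
\[
(1+o(1))\frac{\epsilon cv_0^2NK}{2\lambda'Y}
\]
reads. There are at most $\log L/\log(1+\epsilon)$ such stages. Together they use at most
\[
\frac{(1+o(1))\,\epsilon}{(1-\epsilon)^2\log(1+\epsilon)}\,Q^*
\]
reads, which is below $(1+\delta/2)Q^*$ for small $\epsilon$.

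Now $\qh$ is bounded away from zero, so the same rule has gain of order $\lambda$. A last stage runs a one-test schedule with yield above $1-D$ on all columns. It uses $O(NK/\lambda)=o(Q^*)$ reads, and w.h.p. leaves a square error below $DK$. \hfill$\blacksquare$

\subsection{Consequences for quantizer design}
A quantizer whose thresholds lie in $[-\Theta,\Theta]$ produces a function of $y_i$, so the lower bound of Theorem~2 applies to it. If its thresholds include $0$ and $\Theta$, the upper bound applies too. In particular, every fixed finite quantizer with a threshold at $0$ has the same read complexity as the sign quantizer, however many bits it uses.

Range does matter. Supplement the sign with the magnitude bit of~\cite{MBN} at threshold $\Theta=\lambda^{\vartheta/2}$, where $0<\vartheta<1$. Then $Q^*$ is multiplied by $1-\vartheta$. No finer quantizer with the same range does better.

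\section{Conclusion}
\label{sec.conc}
Theorems~1 and~2 give the optimal trade-off between reads and reconstruction quality at every saturation level. In each case a two-part decoder is optimal, and its leading cost is the identification of zeros. The trade-off is smooth when the range of the sensor is of order $\sqrt\lambda$ or more, and becomes a sharp threshold when the range is smaller.

The results are asymptotic, and their error terms decay slowly because $\lambda$ is a logarithm. They assume vanishing sparsity rate, whereas~\cite{MBN} keeps that rate fixed. They also assume positive noise and no offline preprocessing of $\Phi$. The exact trade-off without these assumptions remains open.

\section*{Appendix A: proofs of Lemmas~1 and~2}
Define $m(t,w)=\int a^2e^{aw-a^2t/2}P(\text{d}a)$. For a test $\tau$ and an event $A$ determined at time $\tau$, Wald's likelihood ratio identity gives
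\begin{equation}
\int a^2\,\PP_a(A,\tau<\infty)P(\text{d}a)=\E_0[m(\tau,W_\tau)\one_A].\label{eq.wald}
\end{equation}

{\bf Lemma~1:} Since $\E_0W_\tau=0$, Jensen's inequality in (\ref{eq.wald}) gives (\ref{eq.jensen}). Hence $\Psi<1$ and $\Psi(c)\le\frac c2\int a^4P(\text{d}a)$. Random mixtures of tests show concavity, and (\ref{eq.clean}) shows that $\Psi(\infty)=1$. A nondecreasing concave function that never reaches its supremum is strictly increasing. The remaining claims follow.

{\bf Lemma~2:} We first construct nested tests. Take a large integer $n$, and put $\eta=\kappa/(n+1)$ and $\beta_k=\kappa-k\eta$. For $1\le k\le n$, choose $\tau_k$ within $\eta/n$ of the supremum of $Y(\tau)-\beta_kc(\tau)$. For $k=0$, the test $\tau_0=0$ is optimal.

Replace these stopping times by their increasing order statistics. This preserves $\sum_kY_k$, because it preserves the number of infinite values. It does not increase $\sum_k\beta_kc_k$, by the rearrangement inequality. Each sorted test is therefore within $\eta$ of its supremum, so
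\begin{equation}
Y_k\ge\Psi(c)+\beta_k(c_k-c)-\eta\qquad\text{for all }c\ge0.\label{eq.sorted}
\end{equation}
Taking $k=n$ and $c=2\bar c$ shows that $Y_n>\Psi(\bar c)$ for small $\eta$. Hence $c_n>\bar c$.

Interpolate between $\tau_{k-1}$ and $\tau_k$ by using $\tau_k$ when an independent uniform variable is at most $p$. These tests increase with $p$. If such a test has cost $c\le\bar c$, then averaging (\ref{eq.sorted}) over its two components shows that its yield is at least $\Psi(c)-\eta-\eta\bar c$. Keep finitely many of them, with finely spaced costs ending at $\bar c$.

We now turn these tests into a schedule. Put $H=I\Delta$. Round each stopping time that is at most $H$ up to a multiple of $\Delta$. Otherwise, run the clean-up test from time $H$. The tests remain nested. By (\ref{eq.clean}), each yield drops by at most $C/h$, and each cost changes by at most
\[
\Delta+Ch\bar c/H+\E_0(\tau_k-H)_+.
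\]
These changes are small if we take $h$ large, then $H$ large and $\Delta$ small.

The Brownian bridges between grid times are independent of the increments, and their law does not depend on $a$. They can therefore be generated from $U$. The number $\nu_i$ of tests $\tau_k$, $k\ge1$, that have stopped by time $i\Delta$ is then a finite-valued function of $U$ and the first $i$ increments. Approximate each $\nu_i$ by a function that is constant on the cells of a finite grid. We can make the two agree outside a set of arbitrarily small measure under $\PP_0+\int a^2\PP_aP(\text{d}a)$. Let test $k$ stop at the first $i$ at which the approximation is at least $k$. The resulting tests are nested, and their costs and yields change arbitrarily little.

\section*{Appendix B: proofs of Lemmas~3--5}
{\bf Lemma~3:} Given $(\x,{\bf u})$, the entry $\Phi_{ij}$ is Gaussian with mean $u_ix_j/(V\sqrt K)$ and variance at most $1$, independently over $i$. Hence (\ref{eq.corr}) is Gaussian with mean $bx_j$ and variance at most $\varsigma^2$, where
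\[
b=\frac{\sqrt{\pi v_0/2}}{VM_2}\sum_{i\text{ reserved}}|u_i|\to1\quad\text{in probability}.
\]
The conditional mean of $(\widetilde x_j-bx_j)^2$ is at most $\varsigma^2s$ if $x_j=0$, and at most $2\varsigma^2(1+2\log(1/s))$ otherwise. Since $\varsigma^2\log(1/s)\to0$, we get $\E(\widetilde x_j-bx_j)^2=o(s)$.

These terms are exchangeable in $j$, so their running averages form a reverse martingale. By Doob's inequality, the largest running average is $o(s)$ in probability. In the same way, the largest running average of $x_j^2$ is $O_P(s)$. Together with $b\to1$, this proves the lemma.

{\bf Lemma~4:} We use the following overshoot bound. If $r\sim\mathcal{N}(0,v)$ and $r_0,w\ge0$, then
\begin{equation}
\PP(r>r_0+w\mid r>r_0)\le e^{-w^2/(2v)}.\label{eq.over}
\end{equation}
Under Rule~A, put $p=\langle\x,\xh\rangle/(\|\xh\|\sqrt K)$. Under Rule~B, or when $\xh=0$, put $p=0$ and omit $\omega_i$. Then $r_i=u_i-p\omega_i$ is independent of $\omega_i$ and has variance $v=V-p^2\ge\sigma^2$.

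Consider Rule~A. Because $\xh$ is supported on $\T$, we have $|p-\sqrt{\qh}|\le\|\xh-\x_\T\|/\sqrt K$. Thus $v=v_0-\qh+o(1)$. Put $r^*=(v_0-\qh)\sqrt\gamma$. Direct calculation gives
\[
\mu-\sqrt{\qh}\,\omega^*=r^*,\qquad(\omega^*)^2+\frac{(r^*)^2}{v_0-\qh}=2\lambda'.
\]
Within the window $|\omega_i-\omega^*|\le1$, a row qualifies when $r_i>\mu-p\omega_i$. By regularity this threshold is $(1+o(1))r^*$, and it varies by $O(1)$ over the window. Hence a row qualifies with probability at least $e^{-\lambda'-o(\lambda)}$. By (\ref{eq.over}), a qualifying $r_i$ has mean $(1+o(1))v\sqrt\gamma$ and bounded variance.

The same conclusions hold under Rule~B. Indeed, a row then qualifies with probability $e^{-o(\lambda)}$. Also $v=V\to v_0$, and the standard Gaussian hazard function is Lipschitz and of order $1+w$ at $w\ge0$.

The expected number of qualifying rows is at least $Ke^{\epsilon\lambda/3}$, whereas $K/(C\lambda)\le n_d\le CK\lambda^2$. Let $\bar r$ be the average of the selected $r_i$. By Chebyshev's inequality, except with probability $O(K^{-1/2})$, there are enough rows and $\bar r$ is within $K^{-1/8}$ of its mean.

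Given all pairs $(\omega_i,r_i)$ in the pool, the vector $(G_j)_{j\notin\T}$ is Gaussian. Its mean is $\sqrt{n_d/K}\,(\bar r/v)\x_{\T^c}$, and its covariance is $I-\x_{\T^c}\x_{\T^c}^{\top}/(Kv)$. With an independent $\xi\sim\mathcal{N}(0,1)$, define
\[
Z_j=G_j-\bigg(\sqrt{\frac{n_d}K}\,\frac{\bar r}{v}-\frac{\xi}{\sqrt{Kv}}\bigg)x_j.
\]
These variables are conditionally i.i.d. $\mathcal{N}(0,1)$. Outside the exceptional event, and when $|\xi|\le K^{1/4}$, the coefficient in parentheses is $(1+o(1))\sqrt d$.

{\bf Lemma~5:} There are $O(\lambda\log\lambda)$ rounds, so w.h.p. the conclusion of Lemma~4 holds in every round of a regular stage. Wherever $Z_j$ is undefined, including the omitted clean-up steps, supply independent Gaussians. Define the {\em ideal run} of column $j$ by using $\sqrt d\,x_j+Z_j$ in place of $G_j$. Ideal runs are independent across columns and follow the scalar model exactly.

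For $x_j=0$, the real run agrees with the ideal run until the clean-up is cut off. Its time in the stage is at most $\tau_k-\tau_{k-1}$, which has mean $c_k-c_{k-1}$ and bounded variance. Each unit of time takes $(1+o(1))K/\gamma$ reads.

For $x_j\ne0$, call the ideal run {\em $\eta$-stable} if $\tau_k=\infty$ and no decision of $\tau_k$ changes when the drifts in the rounds are multiplied by arbitrary factors in $[1-\eta,1+\eta]$. Almost every run with $\tau_k=\infty$ is $\eta$-stable for some $\eta>0$. This is because decision boundaries have probability zero, and the noise in clean-up step $\ell$ is almost surely $o(\ell)$. By monotone convergence, the mean of $x_j^2\one\{\eta\text{-stable}\}$ is $s(Y_k-o(1))$ as $\eta\to0$. Take for $\eta$ the bound on the error in Lemma~4. Then every stable column ends up in $\T$.

Apply Chebyshev's inequality to the sum of the times and to the sum of the stable energies, allowing deviations $|J|/\lambda$ and $s|J|/\lambda$, respectively. The failure probability is $O(\lambda^4/K)$ per stage. A union bound proves the first two claims.

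The expected number of zero columns that survive a clean-up in the ideal runs is at most $2Ne^{-2\lambda}$. So w.h.p. $\T$ contains at most $Ne^{-3\lambda/2}$ zero columns, and $|\T|\le3Ne^{-\lambda}$. In each round, the remaining work consists of
\begin{itemize}
\item $O(NKe^{-\epsilon\lambda/2})$ operations for screening the pool;
\item $O(K^2\lambda^2)$ for the statistics of nonzero columns;
\item $O(N)$ for the decisions.
\end{itemize}
Part~2 takes $O(M_2|\T|)=O(NKe^{-\lambda/2}+NKs\log^2(1/s))$ operations in all. The total is $o(NK/\lambda)$. Finally, the pools use $o(M)$ rows, so enough rows are available.

\section*{Appendix C: proof of Lemma~6}
Put
\[
\Xi=\|\x_S\|^2/K-\beta_0-\beta_1\cE_t,\qquad\chi=\min\{1,(\lambda\Xi-1)_+\},\qquad p=\E\chi.
\]
It suffices to show that $p<1/\lambda$. Suppose otherwise, and let $\PP_\chi$ have density $\chi/p$ with respect to $\PP$. Then $\E_\chi\Xi\ge1/\lambda$. We will derive the contradiction $\E_\chi\Xi\le C\lambda^{-2}$.

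Let $g_i=z_i/(\sigma^2\sqrt K)$. For a column with $x_j=0$, define
\[
\tau_j=\sum g_i^2,\qquad W_j=\sum g_i\Phi_{ij},\qquad m_j=m(\tau_j,W_j),
\]
where the sums run over the entries of column $j$ among the first $t$ reads. For other columns, put $\tau_j=W_j=0$ and $m_j=1$. Then $N^{-1}\sum_j\tau_j\le\cE_t$.

{\bf Step 1: from nonzero columns to zero columns.} Fix $j$, and let $\Phi_j$ denote column $j$. Put $\zeta={\bf z}+x_j\Phi_j/\sqrt K$. The view is a function of $\zeta$, $\Phi$, the other coefficients, and the private randomness. This function does not involve $x_j$. Let $\chi_j$ be $\chi$ with $\zeta$ in place of ${\bf z}$ in the effort, and put $\varphi_j=\chi_j\one\{j\notin S\}$. Then $\varphi_j$ is a function of the same variables, and it depends on $\Phi_j$ only through the entries read.

Given $x_j=a$, put $b=a/(\sigma\sqrt K)$. The pairs $(\zeta_i/\sigma,\Phi_{ij})$ are i.i.d. centered Gaussians with the first of the covariance matrices
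\[
\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix},\qquad\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}.
\]
The relative entropy between these two Gaussian laws is $b^4/2$. By Pinsker's inequality, replacing the first by the second in all rows costs at most $b^2\sqrt M/2\le Ca^2K^{-1/4}$ in total variation.

Under the second law, $\zeta\sim\mathcal{N}(0,\sigma^2I)$, just as when $x_j=0$. Given $\zeta$, the column $\Phi_j$ is a standard Gaussian vector shifted by $a\zeta/(\sigma^2\sqrt K)$. Relative to $x_j=0$, the entries read thus have likelihood ratio $e^{aW_j-a^2\tau_j/2}$. Hence
\[
\E[\varphi_j\mid x_j=a]\ge\E\big[\varphi_je^{aW_j-a^2\tau_j/2}\mid x_j=0\big]-Ca^2K^{-1/4}.
\]
Since a likelihood ratio has mean $1$, we also have $\E[m_j\mid x_j=0]=1$.

When $x_j=0$, we have $\chi_j=\chi$. In general, $t\le NK$ gives $|\chi_j-\chi|\le C\lambda\max_i|\zeta_i^2-z_i^2|$. Given $x_j=a$, the mean of this bound is at most $C(1+a^2)\lambda\log M/\sqrt K$. Multiply the last display by $a^2$, integrate against $sP(\text{d}a)$, sum over $j$, and divide by $pK$. Using the fourth moment and $\lambda\le\log K$, we obtain
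\begin{equation}
\E_\chi\frac{\|\x_{S^c}\|^2}{K}\ge\E_\chi\frac1N\sum_{j\notin S,\ x_j=0}m_j-C\lambda^{-2}.\label{eq.flip}
\end{equation}

{\bf Step 2: a scalar inequality.} Let $\tau$ be a bounded stopping time, and let $A$ be an event determined at time $\tau$. Consider the test that stops at $\tau$ outside $A$, and continues with the clean-up test on $A$. Its yield is at most $\beta_0$ plus $\beta_1$ times its cost. By (\ref{eq.clean}) and (\ref{eq.wald}), there is a constant $C_1$ such that
\begin{equation}
\E_0\big[m(\tau,W_\tau)\one_{A^c}+\beta_1\tau+C_1h\one_A\big]\ge1-\beta_0-C_1/h.\label{eq.scalar}
\end{equation}
Set $h=\lambda^2$ and $H=K^{1/4}$. Let $A_j$ be the event that $j\in S$, or $x_j\ne0$, or $\tau_j>H$, or $m_j>H$. Define
\[
f_j=m_j\one_{A_j^c}+\beta_1(\tau_j\wedge H)+C_1h\one_{A_j},
\]
so that $0\le f_j\le CH$.

{\bf Step 3: the scalar inequality survives the tilt by $\chi$.} Generate the experiment in order. First draw $\x$, ${\bf z}$, the nonzero columns, and the private randomness. Then draw the entries of zero columns as they are read. Under $\PP$, each such entry is conditionally $\mathcal{N}(0,1)$.

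Factor $\PP_\chi$ into conditional laws in the same order. Let $\PP^j$ use these conditional laws, except that the entries of column $j$ are drawn from $\mathcal{N}(0,1)$ when $x_j=0$. Each read belongs to one column, so the chain rule for relative entropy gives
\[
\sum_j\text{KL}(\PP_\chi\|\PP^j)\le\text{KL}(\PP_\chi\|\PP)\le\log(1/p)\le\log\lambda.
\]

Under $\PP^j$, when $x_j=0$, we can realize each $g_i\Phi_{ij}$ as the next increment of length $g_i^2$ of a standard Brownian motion. All other draws can use independent randomness. The length of each increment is chosen before that increment is seen. Therefore $\tau_j$ is a stopping time, and $A_j$ is determined at time $\tau_j\wedge H$. By (\ref{eq.scalar}), the mean of $f_j$ under $\PP^j$ is at least $1-\beta_0-C_1/h$. The Pinsker and Cauchy--Schwarz inequalities now give
\begin{equation}
\E_\chi\frac1N\sum_jf_j\ge1-\beta_0-\frac{C_1}h-CH\sqrt{\frac{\log\lambda}{N}}\ge1-\beta_0-C\lambda^{-2}.\label{eq.tilt}
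\end{equation}

{\bf Step 4: conclusion.} We have $\E\cE_t\le C\E\max_iz_i^2\le C\log M$. By Markov's inequality,
\[
\E_\chi\frac hN\sum_j\one_{A_j}\le\frac hp\Big(\lambda^{-5}+s+\frac{C\log M}{H}\Big)\le C\lambda^{-2}.
\]
Together with (\ref{eq.flip}) and (\ref{eq.tilt}), this yields
\[
\E_\chi\big[\|\x_{S^c}\|^2/K+\beta_1\cE_t\big]\ge1-\beta_0-C\lambda^{-2}.
\]
Finally, $\E_\chi\|\x\|^2/K\le1+C/(p\sqrt K)$. Subtracting gives $\E_\chi\Xi\le C\lambda^{-2}$, as required.

\section*{Appendix D: proof of Lemma~7}
Condition throughout on a typical $\x$.

{\bf Step 1: Brownian representation.} Take independent standard Brownian motions $B_i$ on $[0,V]$, and put $u_i=B_i(V)$. When the decoder reads an entry $(i,j)$ with $x_j\ne0$, let $\Phi_{ij}x_j/\sqrt K$ be the next unused increment of $B_i$ of length $x_j^2/K$. Entries of zero columns are independent Gaussians. After the last read, fill in the other entries in the same way, and let $z_i$ be the final increment, of length $\sigma^2$.

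This construction has the correct joint law. To see this, condition on ${\bf u}$ and the earlier answers. Suppose that the unread terms of a row, including its noise, have total prior variance $v$ and sum $r$. In both descriptions, a next term of prior variance $d$ has law $\mathcal{N}(rd/v,\,d(1-d/v))$.

For read $t$, write $i=i_t$ and $v_t=V-q_t\ge\sigma^2$. The terms of row $i$ indexed by $S_t$ sum to $B_i(q_t)$. Define $\rho_t$ so that $v_t\rho_t$ is the distance from $B_i(q_t)$ to the set of values of $u_i$ that are compatible with $y_i$. Put
\[
\xi_t=\big(|z_i|/\sigma^2-\rho_t\big)_+.
\]

{\bf Step 2: the unpredictable part.} Suppose that at most $n_0$ entries of row $i$ have been read before read $t$. Then $S_t$ contains all of them. Given $\x$ and the view, $r=u_i-B_i(q_t)$ is an $\mathcal{N}(0,v_t)$ variable conditioned to be compatible with $y_i$. So it is either known or restricted to a half-line.

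If the half-line excludes $0$, apply (\ref{eq.over}). Otherwise the half-line has probability at least $1/2$. In every case,
\[
\PP(|r|>v_t\rho_t+w\mid\x,\text{view})\le2e^{-w^2/(2v_t)}.
\]
Given $r$ as well, $z_i/\sigma^2$ is Gaussian with mean $r/v_t$ and variance at most $1/\sigma^2$. Therefore
\[
\PP(\xi_t>w\mid\x,\text{view})\le3e^{-\sigma^2w^2/8}.
\]
With $w_0^2=40\sigma^{-2}\log\lambda$, the conditional mean of $(\xi_t^2-w_0^2)_+$ is at most $C\lambda^{-5}$.

All later reads in a row repeat the value that $\xi_t$ had at read number $n_0+1$ of that row. At most $Q/n_0$ rows get that far, and each has at most $N$ reads. Consequently,
\begin{equation}
\E\sum_{t\le Q}\xi_t^2\le Qw_0^2+C\lambda^{-5}\big(Q+NQ/n_0\big)\le CQ\log\lambda.\label{eq.xi}
\end{equation}

{\bf Step 3: the predictable part.} Let $b_i(q)=B_i(q)-qu_i/V$. This is a Brownian bridge independent of $u_i$. We claim that
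\begin{equation}
\rho_t\le\frac{\min\{|u_i|,\Theta\}}{V}+\frac{|b_i(q_t)|}{v_t}.\label{eq.rho}
\end{equation}
If $|u_i|\le\Theta$, this follows from $u_i-B_i(q_t)=u_iv_t/V-b_i(q_t)$. If $u_i>\Theta$, it follows from $\Theta-B_i(q_t)\le\Theta v_t/V-b_i(q_t)$. The case $u_i<-\Theta$ is symmetric.

Define
\[
X_i=\sup_{0\le q\le V}\bigg(\frac{u_i^2}{V}+\frac{b_i(q)^2}{q(V-q)/V+1/\lambda}\bigg)^{1/2}.
\]
The bridge is continuous and vanishes at both ends. Dominated convergence and Brownian scaling thus give $\E X_i=o(\sqrt\lambda)$, uniformly over typical $\x$.

Writing the Euclidean norm as a supremum over directions shows that $X_i$ is the supremum of a bounded centered Gaussian process with variances at most $1$. For such a process, the Borell--TIS inequality~\cite{AT} states that $\PP(X_i>\E X_i+w)\le e^{-w^2/2}$. With $\bar X^2=2(1+\epsilon)\lambda$ and $N$ large, it follows that
\begin{equation}
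\E\sum_{t\le Q}X_{i_t}^2\one\{X_{i_t}>\bar X\}\le NMe^{-(1+\epsilon/2)\lambda}=NKe^{-\epsilon\lambda/2}\le Q.\label{eq.X}
\end{equation}

By (\ref{eq.rho}), we always have $\rho_t\le CX_i$. If $X_i\le\bar X$, put $\alpha=\min\{|u_i|,\Theta\}/(\bar X\sqrt V)$. Then $\alpha\le\theta_N$ for large $N$, and
\[
|b_i(q_t)|\le\bar X\sqrt{1-\alpha^2}\,\big(\sqrt{q_tv_t/V}+\lambda^{-1/2}\big).
\]
Substitute this in (\ref{eq.rho}), and use $V=v_0+o(1)$ and $q_t\le1+o(1)$:
\[
\rho_t\le\frac{\bar X}{\sqrt V}\bigg(\alpha+\sqrt{\frac{(1-\alpha^2)q_t}{v_t}}\bigg)+C
\le(1+o(1))\bar X\sqrt{\Gamma_{\theta_N}(q_t\wedge1)}+C.
\]
Since $|z_i|/\sigma^2\le\rho_t+\xi_t$, squaring gives
\[
\frac{z_{i_t}^2}{\sigma^4}\le2(1+\epsilon)^3\lambda\,\Gamma_{\theta_N}(q_t\wedge1)+C\big(1+\xi_t^2+X_{i_t}^2\one\{X_{i_t}>\bar X\}\big).
\]
Take the last term as $R_t$. Equations (\ref{eq.xi}) and (\ref{eq.X}) bound its sum, and rescaling $\epsilon$ completes the proof.

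\end{document}
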